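# One Covariance Identity for Straight Through Estimators: A short proof that clipping selects the scale in a misspecified Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with binary activation is usually trained with a Straight Through Estimator (STE), a surrogate gradient that need not vanish where the true gradient does. The paper *Proper Straight Through Estimator* compared three STEs in a one-hidden-layer convolutional network with Gaussian input, squared loss and a non-quantized Relu teacher. It found that only the clipped Relu STE vanishes at the global minimum aligned with the teacher, and only at one scale of the filter. We give a short, self-contained proof of its classification of stationary and vanishing points, for nonzero teacher weights, a nonzero filter and patches of size at least two. When the second layer is optimal, the Relu and clipped Relu STE gradients are multiples of one conditional covariance of a single patch. Their zeros then follow from a reflection and the sign of a one-dimensional integral. The proof also shows that the lists of vanishing points are complete, and it corrects the original statement for some exceptional teachers.

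## 1 Introduction

Quantized activations make inference cheap, but their derivative is zero almost everywhere. Training therefore uses a substitute derivative in the backward pass, known as the STE (Hinton (2012); Bengio et al. (2013)). Common substitutes are the derivatives of the identity, the Relu and the clipped Relu (cRelu). A basic test of a substitute is whether training can come to rest at a minimum of the loss.

The paper *Proper Straight Through Estimator: Breaking symmetry promotes convergence to true minimum*, cited below as [PSTE], connects this test with scale symmetry. The loss does not depend on the length of the filter, and neither do the identity and Relu STE gradients. The cRelu STE gradient does, so it may pass through zero along a ray of minimizers. The main result of [PSTE], in its Sec. 3, shows that this happens for Gaussian input and a Relu teacher.

That result is obtained by evaluating every STE gradient at arbitrary weights and then substituting the optimal second layer. The evaluation takes an appendix of about eighty numbered equations. It treats diagonal and off-diagonal terms separately, and it involves polar coordinates, two angular integrals left in implicit form, and identities for the error function.

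### 1.1 Main contribution

We use the optimality of the second layer before computing anything. Optimality says that the residual has mean zero whenever a given unit is active. The Relu and cRelu STEs see a patch only when its unit is active, so their gradients are conditional covariances. In such a covariance the student's term and all the other patches drop out (Lemma 1). Neither gradient has to be evaluated at a general angle, and one argument covers both.

This gives the classification of [PSTE] (Theorem 2), with no lemma imported from earlier work. It also settles two points that are not proved there. The cRelu STE has no further vanishing points at intermediate angles. The selected scale is unique, a fact that [PSTE] draws from a monotonicity stated without proof. The exceptional teachers for which the original statement needs correction are listed after the theorem.

The theorem concerns the points at which the gradients vanish. We do not claim convergence from arbitrary initial weights, nor the conjecture of [PSTE] about general inputs and labels.

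### 1.2 Related works

The model, the result and the symmetry interpretation are due to [PSTE], whose proof is the only earlier one we know. The architecture comes from Du et al. (2018). Yin et al. (2019) analyzed the same three STEs with a binary teacher and found the same pattern of stationary points. Our inequality (9) is the counterpart of the positive correlation in their Lemmas 5 and 7, which they derive from explicit formulas for the gradients.

Other analyses address different questions. Long et al. (2021) treat classification with the hinge loss. Jeong et al. (2025) bound the sample complexity for a binary teacher and a fixed second layer. Eamaz (2027) studies straight-through training of deep networks on finite data sets.

Our tools are classical: orthogonality of least-squares residuals, elimination of the linear parameters as in variable projection (Golub & Pereyra (1973)), and symmetrization. What we add is their combination in Lemma 1 and the resulting proof.

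### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1\in\mathbb R^m$ for the all-ones vector, and $x_+=\max(x,0)$. The indicator of a condition is $1\{\cdot\}$. The covariance of a scalar with a vector is taken componentwise. A saddle point is a stationary point that is neither a local minimum nor a local maximum.

## 2 General discussion: STEs for independent patches

### 2.1 Preliminaries

Let the patches $z_1,\dots,z_m\in\mathbb R^n$ be independent copies of a random vector $z$. The student has a filter $w\ne0$ and a second layer $v\in\mathbb R^m$. Its output and the label are

$$
y=\sum_i v_iS(z_i),\qquad S(z)=1\{w\cdot z>0\},\qquad y^*=\sum_i b_iT(z_i).
$$

In this section the vector $b$, the function $T$ and the law of $z$ are arbitrary, provided that $z$ and $T(z)$ are square integrable. With the residual $R=y-y^*$, the population loss satisfies

$$
L=\tfrac12\mathbb E[R^2],\qquad \frac{\partial L}{\partial v_i}=\mathbb E[R\,S(z_i)]. \tag{1}
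$$

### 2.2 Back-propagation and the covariance identity

The averaged STE gradient is

$$
G=\sum_i v_i\,\mathbb E\big[R\,\mu'(w\cdot z_i)\,z_i\big]. \tag{2}
$$

Here $\mu'(x)=1$ for the identity STE, $\mu'(x)=1\{x>0\}$ for the Relu STE, and $\mu'(x)=1\{0<x<r\}$ for the cRelu STE with clipping value $r>0$. Only the last choice lets $G$ depend on $|w|$.

Back-propagation with learning rate $\eta>0$ iterates

$$
(v,w)\mapsto\big(v-\eta\,\partial L/\partial v,\; w-\eta\,G\big). \tag{3}
$$

Its fixed points, where $\partial L/\partial v=0$ and $G=0$, are called the *vanishing points* of the STE.

**Lemma 1.** *Let $\mu'$ be bounded and zero on $(-\infty,0]$, and let $p=\mathbb P(w\cdot z>0)>0$. If $\partial L/\partial v=0$, then*

$$
G=-p\,(v\cdot b)\,K,\qquad K=\operatorname{Cov}\big(T(z),\ \mu'(w\cdot z)\,z\ \big|\ w\cdot z>0\big). \tag{4}
$$

*Proof.* Fix $i$, and put $A=\{w\cdot z_i>0\}$ and $H=\mu'(w\cdot z_i)z_i$. By (1), $\mathbb E[R\mid A]=0$. Since $H=0$ outside $A$,

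$$
\mathbb E[RH]=p\,\mathbb E[RH\mid A]=p\operatorname{Cov}(R,H\mid A).
$$

Given $A$, the term $v_iS(z_i)$ of $R$ is constant, and the terms from the other patches are independent of $H$. Only $-b_iT(z_i)$ contributes to the covariance, so $\mathbb E[RH]=-p\,b_iK$. Multiply by $v_i$ and sum over $i$. ∎

## 3 Binary student with Gaussian input and a non-quantized Relu teacher

We now take the model of [PSTE]. Let $m\ge1$, $n\ge2$, and $z=\hat\sigma\xi$ with $\hat\sigma>0$ and $\xi\sim\mathcal N(0,I_n)$. The label is

$$
y^*=\sum_i v_i^*\,(w^*\cdot z_i)_+,\qquad v^*\neq0,\quad w^*\ne0 .
$$

Put $u=w/|w|$, $u^*=w^*/|w^*|$ and $c=u\cdot u^*=\cos\varphi$. Let $\kappa=\sqrt{2/\pi}$, the mean absolute value of a standard Gaussian. The label has the form used in Sec. 2, with

$$
b=\kappa\hat\sigma|w^*|\,v^*,\qquad T(z)=(u^*\cdot\xi)_+/\kappa .
$$

The classification is governed by the number

$$
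\tau=\frac{(\mathbf 1\cdot v^*)^2}{(m+1)|v^*|^2}\in\Big[0,\frac m{m+1}\Big].
$$

Define

$$
\bar c=-\frac{\tau}{1-\tau},\qquad v(c)=c\,b+(1-c)\,\frac{\mathbf 1\cdot b}{m+1}\,\mathbf 1 .
$$

Let $P(c)$ be the set of pairs $(v(c),w)$ with $w\ne0$ and $\cos\varphi=c$. It contains filters of every length. Note that $v(1)=b$, and that $\bar c>-1$ exactly when $\tau<1/2$.

**Theorem 2.** *In this model, the following hold on the domain $w\neq0$.*

1. ***Loss.*** *The stationary points of $L$ are exactly $P(1)$, $P(-1)$ and, if $\tau<1/2$, $P(\bar c)$.*
   - *$P(1)$ consists of global minima, with $L=(\pi-2)|b|^2/8>0$.*
   - *$P(-1)$ consists of local minima if $\tau<1/2$, and of saddle points otherwise. Its loss exceeds the minimum by $\tau|b|^2/2$.*
   - *$P(\bar c)$ consists of saddle points.*

2. ***Identity STE.*** *Put $\tau_m=(\pi-2)/\big(2\pi-\frac8{m+1}\big)$. There is no vanishing point if $\tau\notin\{0,\tau_m\}$. The set of vanishing points is $P(\bar c)$ if $\tau=0$, and $P(-1)$ if $\tau=\tau_m$.*

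3. ***Relu STE.*** *The vanishing points are exactly $P(-1)$ and, if $\tau<1/2$, $P(\bar c)$.*

4. ***Clipped Relu STE.*** *The vanishing points are exactly those of the Relu STE, together with the single point of $P(1)$ at which $|w|=r/(\hat\sigma t_0)$. Here $t_0$ is the unique positive zero of*

$$
\psi(t)=\int_0^t x\,(x-\kappa)\,e^{-x^2/2}\,dx. \tag{5}
$$

This is the result of [PSTE, Sec. 3], with three corrections.

- At $\tau=1/2$, where $P(\bar c)$ merges with $P(-1)$, these points are saddles rather than local minima.
- At $\tau=0$, the points of $P(-1)$ are global minima too.
- The assertion that the identity STE has no vanishing point fails for $\tau\in\{0,\tau_m\}$. For $m\ge2$ this is a null set of teachers. For $m=1$ we always have $\tau=\tau_1=1/2$.

We prove the four items in order. Three short computations are placed in Appendix A.

### 3.1 Population loss and its stationary points

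Adding the squared mean and the variance of $R$ gives (Appendix A.1)

$$
8L=\big(\mathbf 1\cdot(v-b)\big)^2+|v|^2-2c\,v\cdot b+(\pi-1)|b|^2 . \tag{6}
$$

Hence

$$
4\,\frac{\partial L}{\partial v}=v-cb+\big(\mathbf 1\cdot(v-b)\big)\mathbf 1,\qquad 4\,\frac{\partial L}{\partial w}=-\frac{v\cdot b}{|w|}\,(u^*-cu).
$$

The loss is strictly convex in $v$, and substitution shows that the first expression is zero at $v=v(c)$. Thus **every stationary point and every vanishing point has $v=v(c)$**. For this second layer,

$$
v(c)\cdot b=|b|^2\big(\tau+(1-\tau)c\big)=(1-\tau)\,|b|^2\,(c-\bar c). \tag{7}
$$

Therefore $\partial L/\partial w=0$ exactly when $c\in\{1,-1,\bar c\}$. The types of these points are read off from a parabola in Appendix A.2, which completes item 1.

### 3.2 STE gradients

From now on $v=v(c)$.

#### 3.2.1 Identity STE

By Appendix A.3,

$$
G=\frac{\hat\sigma\kappa}{2}\Big(|v|^2\,u-\frac\pi2\,(v\cdot b)\,u^*\Big). \tag{8}
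$$

(i) $c=1$. Here $v=b$, and the bracket is $(1-\pi/2)|b|^2u\ne0$.

(ii) $|c|<1$. The vectors $u,u^*$ are linearly independent, so $G=0$ exactly when $v(c)=0$. Since $\mathbf 1\cdot v(c)=\frac{m+c}{m+1}\,\mathbf 1\cdot b$, this requires $\tau=0$. In that case $v(c)=cb$, which is zero exactly at $c=0=\bar c$.

(iii) $c=-1$. Here $u^*=-u$ and $v=-b+\frac{2(\mathbf 1\cdot b)}{m+1}\mathbf 1$. The bracket is

$$
\Big(1-\frac{4\tau}{m+1}+\frac\pi2(2\tau-1)\Big)|b|^2u,
$$

which is zero exactly when $\tau=\tau_m$. This proves item 2.

#### 3.2.2 Relu STE

Put $X=u\cdot\xi$, and let $\mathbb E_+$ denote expectation given $X>0$. Both remaining STEs have $\mu'(w\cdot z)=1\{0<X<t\}$, where

$$
t=\infty\quad\text{(Relu)},\qquad t=\frac{r}{\hat\sigma|w|}\quad\text{(cRelu)}.
$$

We treat all $t\in(0,\infty]$ at once. By Lemma 1 and (7), $G=0$ if and only if $c=\bar c$ or the vector

$$
K=\hat\sigma\,\mathbb E_+\big[(T-\mathbb E_+T)\,1\{X<t\}\,\xi\big]
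$$

is zero.

(i) $c=-1$. Then $T=0$ on $\{X>0\}$, so $K=0$.

(ii) $|c|<1$. Write $u^*=cu+se$, where $s>0$ and $e$ is a unit vector orthogonal to $u$. The variable $W=e\cdot\xi$ is a standard Gaussian independent of $X$, so the constant $\mathbb E_+T$ contributes nothing to $e\cdot K$. Averaging over the sign of $W$ gives

$$
e\cdot K=\frac{\hat\sigma}{2\kappa}\,\mathbb E_+\Big[1\{X<t\}\,|W|\,\big((cX+s|W|)_+-(cX-s|W|)_+\big)\Big]>0. \tag{9}
$$

Indeed, the integrand is nonnegative, and it is positive on the event $0<X<\min(t,s|W|)$, which has positive probability. Hence $K\neq0$.

(iii) $c=1$. Given $X>0$, the density of $X$ is $\kappa e^{-x^2/2}$, and $T=X/\kappa$ has mean $1$. The part of $\xi$ orthogonal to $u$ is centered and independent of $X$. Therefore

$$
K=\hat\sigma\,\psi(t)\,u,\qquad G=-\frac{\hat\sigma}{2}\,|b|^2\,\psi(t)\,u. \tag{10}
$$

For the Relu STE, $\psi(\infty)=\sqrt{\pi/2}-\sqrt{2/\pi}>0$, so case (iii) gives no vanishing point. This proves item 3.

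#### 3.2.3 Clipped Relu STE

By the three cases above, only the zeros of $\psi$ remain to be found. The integrand of (5) changes sign once, at $x=\kappa$. Thus $\psi$ decreases strictly from $\psi(0)=0$ on $[0,\kappa]$, and then increases strictly to $\psi(\infty)>0$. It has exactly one positive zero $t_0$. The equation $t=t_0$ says that $|w|=r/(\hat\sigma t_0)$. This proves item 4, and with it Theorem 2. ∎

Numerically, $t_0\approx1.31$. The function $\lambda$ of [PSTE, Eq. (30)] satisfies $\lambda-2=\sqrt{2\pi}\,\psi(t)/(1-e^{-t^2/2})$, so the condition $\lambda=2$ found there selects the same scale.

### 3.3 Consequences for back-propagation

By dominated convergence, the update (3) is continuous on $w\ne0$. Every limit with $w\neq0$ is therefore one of the vanishing points in Theorem 2. In particular, the identity and Relu iterations cannot converge to a point of $P(1)$.

The cRelu iteration can. Start anywhere on $P(1)$, with $w=\rho u^*$ and $\rho>0$. By (10), a step keeps $v=b$ and replaces $\rho$ by

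$$
f(\rho)=\rho+\frac{\eta\hat\sigma|b|^2}{2}\,\psi(t),\qquad t=\frac r{\hat\sigma\rho}.
$$

The derivative of $\psi(t)$ with respect to $\rho$ is $-(\hat\sigma/r)\,t^3(t-\kappa)e^{-t^2/2}$, which is bounded. So $f$ is increasing when $\eta$ is small. It fixes $\rho_0=r/(\hat\sigma t_0)$, and $f(\rho)-\rho$ has the sign of $\rho_0-\rho$. Hence $f(\rho)$ lies between $\rho$ and $\rho_0$, and the iterates converge monotonically to $\rho_0$.

From the same start, (8) and (10) show that the identity and Relu iterations add the constant $\eta\hat\sigma|b|^2\psi(\infty)/2$ to $\rho$ at every step. Their loss stays minimal while the filter diverges. The remark in [PSTE, Sec. 3.2.2] that the Relu iteration always tends to $\varphi=\pi$ when $\tau\le1/2$ therefore cannot hold for every initial point.

## 4 Summary

For independent, identically distributed patches, additive labels and squared loss, an optimal second layer turns the Relu and cRelu STE gradients into multiples of a one-patch covariance. For Gaussian input and a Relu teacher, this covariance is zero when the filter is opposite to the teacher's, and nonzero at every intermediate angle. When the filters are aligned, it is proportional to $\psi(t)$. The Relu STE is confined to $t=\infty$, where $\psi$ is positive. Clipping ties $t$ to the length of the filter, and exactly one length reaches the zero of $\psi$.

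## References

[PSTE] *Proper Straight Through Estimator: Breaking symmetry promotes convergence to true minimum.* Manuscript.

Y. Bengio, N. Léonard and A. Courville (2013). Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

S. S. Du, J. D. Lee, Y. Tian, B. Póczos and A. Singh (2018). Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. ICML.

A. Eamaz (2027). What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

G. H. Golub and V. Pereyra (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 413–432.

G. Hinton (2012). Neural networks for machine learning. Coursera lectures.

H. Jeong, J. Xin and P. Yin (2025). Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.

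Z. Long, P. Yin and J. Xin (2021). Learning quantized neural nets by coarse gradient method for non-linear classification. arXiv:2011.11256.

P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi and J. Xin (2019). Understanding straight-through estimator in training activation quantized neural nets. ICLR. arXiv:1903.05662.

## A Derivations for Sec. 3

The variables $X=u\cdot\xi$ and $Y=u^*\cdot\xi$ are standard Gaussians with $\mathbb E[Y\mid X]=cX$. Almost surely,

$$
S=\frac{1+\operatorname{sgn}X}{2},\qquad T=\frac{Y+|Y|}{2\kappa}.
$$

### A.1 Derivation of the loss

Both $S$ and $T$ have mean $1/2$. Their variances are $1/4$ and $\frac1{2\kappa^2}-\frac14=\frac{\pi-1}4$. The product $|Y|\operatorname{sgn}X$ is odd in $\xi$, so

$$
\operatorname{Cov}(S,T)=\frac{\mathbb E[Y\operatorname{sgn}X]}{4\kappa}=\frac{c\,\mathbb E|X|}{4\kappa}=\frac c4 .
$$

Since the patches are independent,

$$
2\,\mathbb ER=\mathbf 1\cdot(v-b),\qquad 4\operatorname{Var}R=|v|^2-2c\,v\cdot b+(\pi-1)|b|^2 .
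$$

Now $8L=(2\,\mathbb ER)^2+4\operatorname{Var}R$ gives (6).

### A.2 Types of the stationary points

Let $\Lambda(c)=\min_vL$, which is attained at $v(c)$. Since $\partial L/\partial v=0$ there, (6) and (7) give

$$
\Lambda'(c)=-\tfrac14\,v(c)\cdot b=-\tfrac14(1-\tau)\,|b|^2\,(c-\bar c).
$$

So $\Lambda$ is a strictly concave parabola with apex at $\bar c\le0$, and its minimum on $[-1,1]$ is attained at $c=1$. Equation (6) gives $\Lambda(1)=(\pi-2)|b|^2/8$, and integrating $\Lambda'$ gives $\Lambda(-1)-\Lambda(1)=\tau|b|^2/2$.

If $\bar c>-1$, then $-1$ is a local minimum of $\Lambda$ on $[-1,1]$. Since $L\ge\Lambda(c)$, the points of $P(-1)$ are local minima of $L$.

The remaining cases are $c=\bar c>-1$ and $c=-1\ge\bar c$. In both, increasing $c$ strictly lowers $\Lambda$. As $n\ge2$, we can do this by an arbitrarily small rotation of $w$, keeping $v=v(c)$. These points are thus not local minima. Strict convexity in $v$ excludes local maxima, so they are saddle points.

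### A.3 Derivation of the identity STE gradient

The patches are centered and independent, so only the $i$-th terms of $R$ contribute to $\mathbb E[Rz_i]$. Equation (2) becomes

$$
G=\hat\sigma\big(|v|^2\,\mathbb E[S\xi]-(v\cdot b)\,\mathbb E[T\xi]\big).
$$

From $\mathbb E[\xi\mid X]=Xu$ and $\mathbb E[\xi\mid Y]=Yu^*$ we get

$$
\mathbb E[S\xi]=\mathbb E[X_+]\,u=\frac\kappa2\,u,\qquad \mathbb E[T\xi]=\frac{\mathbb E[Y_+^2]}{\kappa}\,u^*=\frac{u^*}{2\kappa}.
$$

Since $\kappa^{-2}=\pi/2$, this is (8).
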